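\documentclass[pra,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathsf{negl}}

\begin{document}

\title{How Rare Are Non-Equilibrium Memories?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the two-dimensional cellular automata that protect a bit against noise. For large neighborhoods, whose rule tables have $N$ entries, the fraction of rules that are robust memories at noise strength $p$ is $\exp(-N^{\gamma+o(1)})$, with $\gamma=d+(1-d)H(p/2)$. Here $H$ is the binary entropy and $d$ is the maximal half-plane depth of the neighborhood. A typical rule is $N^{\gamma+o(1)}$ mutations away from a memory. At weak noise this is a square-root law for square neighborhoods, and a cube-root law, the best possible, for the three-cluster geometry of Toom's rule. The proof shows that in all but a doubly exponentially small fraction of rules, a chaotic phase invades every ordered one. We also prove that noise-stabilized memories occur with the same exponent, and that almost no rule that is ordered in mean-field theory is a memory.
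\end{abstract}

\maketitle

\paragraph*{Introduction:}
Toom showed that a local rule can preserve the sign of a magnetization under biased noise \cite{toom,gacs,bg}. Pajouheshgar, Bhardwaj, Selub and Lake \cite{pbsl} recently used machine learning to find many other rules that appear to do so. They treated the rule table as a genome, and measured the effect of mutations and the Hamming distances between memories. They also observed that randomly drawn tables essentially never work. This suggests a quantitative question: how rare are memories, and how much of the table has to be designed to obtain one?

Earlier rigorous work treats structured rules. Stability is known for monotone eroders \cite{toom}, including asymmetric majority votes \cite{pbsl} and squeezing codes \cite{lr}, and for some asynchronous versions \cite{cl}. Loss of memory has been proved by entropy methods for dynamics that exactly preserve a Bernoulli measure \cite{mst,mt}. Densities in rule space have been studied for noiseless properties such as universality \cite{bt}. We know of no earlier estimate of the density of memories. Here we determine it on the doubly logarithmic scale.

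We use the synchronous dynamics of Ref.~\cite{pbsl}, with a general neighborhood $\R\subset\Z^2$ of $n$ sites. The \emph{window} of a site $v$ is $v+\R$, and $s[v]\in\Sigma=\{\pm1\}^{\R}$ is the pattern that a configuration $s$ shows there. A rule $\A:\Sigma\to\{\pm1\}$ is a table of $N=2^n$ entries, and a \emph{mutation} flips one entry. At each step the rule proposes $y^t_v=\A(s^{t-1}[v])$. Independently at each site, $s^t_v$ is then set to $y^t_v$ with probability $1-p$, and to $\pm1$ with probability $p(1\pm\eta)/2$.

The point $(p,\eta)$ is in the \emph{memory phase} if the $L\times L$ torus has two (possibly random) initial states from which the magnetization $m$ stays positive and negative, respectively, up to any fixed time, with probability tending to one as $L\to\infty$. Robustness means that this phase contains a disc. To compare rules of growing size we need to specify its radius.

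\begin{definition}
A rule is a \emph{$p$-memory} if its memory phase contains the closed disc of radius $1/n$ about $(p,0)$.
\end{definition}

The radius is a matter of convenience. The proof of Theorem~\ref{thm:count} below works for any radius that tends to zero subexponentially in $n$.

\paragraph*{A first count:}
In the $3\times3$ neighborhood, let $Z_1$ be the top row together with the east site, let $Z_2$ be the bottom two rows, and let $Z_3$ contain all sites except east and north-east. Require the output to be $\pm1$ whenever the input equals $\pm1$ throughout some $Z_i$. This is consistent because the sets meet pairwise, and it fixes $2(32+7+2)=82$ of the $512$ entries.

The convex hulls of $Z_1$ and $Z_2$ share only the east site, which is outside the hull of $Z_3$. By Toom's theorem (Theorem~\ref{thm:toom}), every completion of this table is therefore a memory at small $p$ and any bias. Thus every rule is within $82$ mutations of a memory. There are at least $2^{430}$ memories, although there are fewer than $2^{138}$ monotone rules \cite{jakel}.

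\paragraph*{The abundance of memories:}
For a sharp answer we let the neighborhood grow. Fix a compact set $K\subset\mathbb R^2$ of positive area whose boundary has area zero. Let $\R=rK\cap\Z^2$, with $r\to\infty$. Write $\sigma$ for normalized area on $K$, and define the \emph{depth}
\begin{equation}
d=\max_{z\in\mathbb R^2}\ \min_{\Pi\ni z}\ \sigma(\Pi),
\end{equation}
where $\Pi$ ranges over closed half-planes. This is the maximal Tukey depth of $\sigma$. Finally, with $H$ the binary entropy in bits, set
\begin{equation}
\gamma=\gamma(p)=d+(1-d)H(p/2).
\end{equation}

\begin{theorem}[abundance of memories]\label{thm:count}
Fix $K$ and $0<p<1$. As $r\to\infty$:
\begin{enumerate}
\item[(a)] The fraction of rules that are $p$-memories is $\exp(-N^{\gamma+o(1)})$.
\item[(b)] The smallest partial table whose completions are all $p$-memories has $N^{\gamma+o(1)}$ entries.
\item[(c)] Every rule is within $N^{\gamma+o(1)}$ mutations of a $p$-memory, and all but a vanishing fraction of rules need $N^{\gamma-o(1)}$ mutations.
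\end{enumerate}
\end{theorem}

The exponent is the entropy per site of a window on a domain wall. The undesigned part of a table generates a chaotic phase with one bit of entropy per site, while an ordered phase carries only the noise entropy $H(p/2)$. To shrink a chaotic droplet, the rule must act correctly on windows of which a fraction $d$ is chaotic. There are about $N^\gamma$ such patterns. Appendix~\ref{app:plant} turns this into a construction.

One always has $1/3\le d\le1/2$, and $d\ge4/9$ for convex $K$ \cite{rado,grunbaum}. The extremes are listed in Table~\ref{tab:shapes}. Ref.~\cite{pbsl} showed that Toom's geometry is not needed for a memory to exist. Theorem~\ref{thm:count} shows that it is nevertheless optimal for abundance: three small clusters in a triangle give the smallest possible exponent at every $p$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
shape $K$ & $\gamma(0^+)=d$ & $\gamma(0.1)$\\
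\midrule
centrally symmetric & $1/2$ & $0.643$\\
solid triangle & $4/9$ & $0.604$\\
three small equal discs & $1/3$ & $0.524$\\
\bottomrule
\end{tabular}
\caption{Exponents for three shapes. The discs have non-collinear centers. A smaller $\gamma$ means more memories.}
\label{tab:shapes}
\end{table}

\paragraph*{Invasion by chaos:}
The main task is to exclude every cheaper mechanism. A memory need not be monotone or an eroder, and its phases need not be close to uniform states. The next theorem assumes no structure.

\begin{theorem}[chaos takes over]\label{thm:chaos}
Fix $K$, $0<p<1$ and $0<\eps<1/4$. There are $\rho,c,C>0$ such that, for large $r$, all but a fraction $\exp(-N^{\gamma-\eps})$ of rules have the following property on $\Z^2$. Take any noise $(p',\eta)$ with $p'\ge p-\rho$ and $|\eta|\le\rho$, any initial state, and any time $t\ge N^C$. Then any set of at most $(1-\eps)n$ spins in a common window is within total variation distance $N^{-c}$ of independent spins of mean $p'\eta$.
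\end{theorem}

We first show that a random table is a randomness extractor, with the noise as its seed. Talagrand's inequality then implies that all but a fraction $\exp(-N^{\gamma-\eps})$ of tables extract randomness outside a small exceptional set $W$ of patterns (App.~\ref{app:extract}). A disc whose windows avoid $W$ for a bounded time becomes locally random. The windows just outside it then have too much entropy to fall in $W$, so the disc grows (App.~\ref{app:invade}). Nucleation and invasion of chaos is a familiar heuristic for deterministic automata; see Ref.~\cite{gh}, which also gives rules that resist it. Theorem~\ref{thm:chaos} proves it for noisy rules, with the optimal exponent for the exceptions.

\paragraph*{Noise-stabilized order:}
One of the learned rules of Ref.~\cite{pbsl} was found numerically to keep its memory only at intermediate noise. Marsan, Sablik and T\"orm\"a \cite{mstorma} gave a rigorous example of such behavior, built on G\'acs' many-state automaton. Two-state rules of this kind turn out to have the same abundance exponent as memories in general. They can also re-enter the memory phase any prescribed number of times.

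\begin{theorem}[re-entrant memories]\label{thm:reentrant}
Fix $K$, a nonempty finite set $P\subset(0,1)$, and $0<\kappa<1$. Consider the rules that are $p$-memories for every $p\in P$, but for no $p\in[\kappa,1)$ at distance at least $\kappa$ from $P$. They form a fraction $\exp(-N^{\gamma(\max P)+o(1)})$ of all rules.
\end{theorem}

The rules we construct recognize an ordered region by its density of errors, so a region with too few errors dissolves into chaos (App.~\ref{app:plant}).

\paragraph*{Mean-field theory:}
The mean-field equation of Ref.~\cite{pbsl} is $\partial_tm=p\eta+(1-p)\A_{MF}(m)-m$, where $\A_{MF}(m)$ is the mean output on independent spins of mean $m$. That work and Ref.~\cite{lr} discuss memories that this equation misses. It also makes the opposite error, and almost always does so when it predicts order.

For small $\delta>0$, prescribe the majority value on all patterns with at most $(p/2+\delta)n$ minority spins. This fixes at most $2N^{H(p/2+\delta)}$ entries. For every completion, and for noise within $1/n$ of $(p,0)$, the drift is $1-p-m+o(1)$ on $[1-p-\delta,1]$, with the mirror statement for negative $m$. The mean-field free energy therefore has local minima of both signs. So at least a fraction $\exp(-N^{H(p/2)+o(1)})$ of rules are ordered in mean field. Since $\gamma>H(p/2)$, at most a fraction $\exp(-N^{\gamma-o(1)})$ of these are $p$-memories. The gap is the entropy of the domain wall, which a spatially uniform calculation omits.

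\paragraph*{The rule landscape:}
Since $\gamma<1$, memories are both extremely rare and within $o(N)$ mutations of every rule. This resembles the shape-space covering of RNA sequences \cite{schuster}. Here the covering is achieved by a single subcube of memories, which is connected under mutations.

The members of this subcube have at most $N^{\gamma+o(1)}$ lethal single mutations. On the other hand, the edge-isoperimetric inequality for the cube \cite{harper} says that the average number of lethal mutations of a $p$-memory is at least $\log_2$ of the inverse density of $p$-memories. That quantity is also $N^{\gamma+o(1)}$.

Typical memories are very different from the learned ones, most of which were monotone. A monotone rule is determined by an antichain, which has $o(N)$ elements by Sperner's theorem, so there are $2^{o(N)}$ such rules. For fixed $\kappa>0$, only a fraction $e^{-\Omega(N)}$ of rules lie within $(1/2-\kappa)N$ mutations of one of them. Hence almost every $p$-memory is at distance $(1/2-o(1))N$ from the set of monotone rules.

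\paragraph*{Outlook:}
Our theorems concern synchronous updates, fixed $p>0$ and nearly unbiased noise. We have not determined the exponent for asynchronous updates, for strong bias, or for noise that vanishes rapidly with $n$. Theorem~\ref{thm:chaos} also stops short of uniqueness of the steady state: it leaves room for steady states whose local statistics differ by $O(N^{-c})$. Finally, Theorem~\ref{thm:reentrant} matches exponents only, and it would be interesting to know whether almost every $p$-memory is noise-stabilized.

\onecolumngrid
\bigskip
\begin{center}
\textbf{\large How Rare Are Non-Equilibrium Memories? Supplementary information}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{Contents}
\begin{itemize}
\item Section~\ref{app:geom}: conventions, and the two roles of the depth $d$.
\item Section~\ref{app:extract}: rule tables as randomness extractors.
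\item Section~\ref{app:invade}: proof of Theorem~\ref{thm:chaos}.
\item Section~\ref{app:plant}: planted memories, and proofs of Theorems~\ref{thm:count} and~\ref{thm:reentrant}.
\end{itemize}

\section{Conventions and geometry}\label{app:geom}

Throughout, $r$ is large in terms of all fixed parameters. Rescale $K$ to have diameter less than one. Let $z_*$ attain the maximum in the definition of $d$; it lies in the convex hull of $K$. Translate $K$ by $-z_*$, and $\R$ by a lattice vector nearest to $-rz_*$. This only shifts the configuration at each time, and affects none of our statements.

Now $\R$ lies in the disc of radius $r$ about $0$, and every half-plane containing $0$ has $\sigma$-measure at least $d$. Since $\partial K$ has area zero, $n$ is of order $r^2$, and $|\R\cap r\Pi|/n\to\sigma(\Pi)$ uniformly over half-planes $\Pi$. We write $\A(s)$ for the configuration $v\mapsto\A(s[v])$.

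We work on $\Z^2$. At a fixed time $t$, local laws on a large torus agree with those on $\Z^2$. From a deterministic or product initial state, spins more than $2rt$ apart are independent, so the magnetization has variance $O(L^{-2})$. To establish or exclude memory it therefore suffices to bound $\Ex s^t_v$ away from zero, uniformly in $v$.

The first lemma says that threshold growth with a threshold below $d$ expands large discs. Half-plane criteria of this type go back to the theory of threshold growth \cite{gg}.

\begin{lemma}[growing discs]\label{lem:grow}
For every $\delta>0$ there is $0<a<1$ with the following property. If $D$ is a disc of radius $R\ge r/a$, then the window of any site within distance $ar$ of $D$ contains at least $(d-\delta)n$ sites of $D$.
\end{lemma}

\begin{proof}
For small $a$ and every unit vector $e$, at least $(d-\delta)n$ points $x\in\R$ satisfy $x\cdot e\ge2ar$. Let $v$ be at distance $\zeta\le R+ar$ from the center of $D$, and let $e$ point from $v$ to the center. For these $x$, the squared distance from $v+x$ to the center is at most $\zeta^2-4ar\zeta+r^2$. This is convex in $\zeta$, and is at most $R^2$ at both $\zeta=0$ and $\zeta=R+ar$.
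\end{proof}

The second lemma supplies the sets needed to erode droplets while reading only a fraction of about $1-d$ of the window.

\begin{lemma}[eroding sets]\label{lem:erode}
For every small $\delta>0$ there are $\theta>0$ and families $\mathcal S^+,\mathcal S^-$, each of at most three finite subsets of $\Z^2$, such that:
\begin{enumerate}
\item[(i)] for each member $S$, the squares $\theta(z+[0,1]^2)$, $z\in S$, lie in the interior of $K$ and have total $\sigma$-measure at least $1-d-\delta$;
\item[(ii)] within each family, the convex hulls of the sets $S+\{0,1\}^2$ have no common point;
\item[(iii)] every member of $\mathcal S^+$ meets every member of $\mathcal S^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find two families of compact convex sets of measure greater than $1-d-\delta$. Each family will have empty intersection, and members of opposite families will overlap in positive measure.

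Suppose $d<1/2$, and take $\delta<1/2-d$. Every point lies in an open half-plane of measure less than $d+\delta$. The complements of these half-planes in the closed unit disc have empty intersection, so by Helly's theorem some three of them do. Each has measure greater than $1/2$, so these three serve as both families.

If $d=1/2$, every line through $0$ bisects $\sigma$. By continuity, two such lines cut the plane into four sectors of measure $1/4$. For one family take the two sides of the first line, each retracted slightly from the line and intersected with the closed unit disc. For the other family use the second line.

For each convex set $C$ just constructed, let $S$ consist of the $z$ for which $\theta(z+[0,1]^2)$ lies in the interior of $C\cap K$. Then (i) and (iii) hold for small $\theta$. Property (ii) holds because $\theta(S+\{0,1\}^2)\subset C$.
\end{proof}

\section{Rule tables as extractors}\label{app:extract}

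Random functions are known to be good seeded extractors \cite{vadhan}. We need a version in which one table is applied to many overlapping windows and the seed is the noise. In this section fix $0<q<1/2$ and $0<\delta\le-\log_2(1-q)$. Put $\lambda=N^\delta$, so that $(1-q)^n\le1/\lambda$.

\begin{definition}[sources]
A \emph{source} consists of a random configuration $u$, an event $E$, and the configuration $s$ obtained from $u$ by flipping each spin with probability $q$. The flips are independent of each other and of $(u,E)$. The window at $v$ is \emph{$(k,\beta)$-spread} if $\Prob(E,\ s[v]\in A)\le\beta$ for every $A\subset\Sigma$ with $|A|\le2^k$.
\end{definition}

\begin{lemma}[most rules are extractors]\label{lem:extract}
A fraction $1-o(1)$ of rules $\G$ have the following property. Take any source and any nonempty set $B$ of sites contained in a window, and suppose that the windows at all $v\in B$ are $(|B|+\delta n,\beta)$-spread. Then for every $T\subset\{\pm1\}^B$,
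\begin{equation}\label{eq:extract}
\Prob\big(E,\ \G(s)|_B\in T\big)\le2^{-|B|}|T|+n\beta+2\lambda^{-1/8}.
\end{equation}
\end{lemma}

We call such rules \emph{extractors}. Note that the source is allowed to depend on $\G$.

\begin{proof}
By translation we may take $B\subset\R$. Put $M=2^{|B|}$. We first treat a finite collection of sources by a union bound, and then reduce all sources to these by sampling.

A \emph{list} is a sequence $u_1,\dots,u_M$, each term being either blank or a configuration on $B+\R$. It defines a measure $\nu$ of mass at most one: pick a uniform index, discard blanks, and apply the flips to obtain $s$. Let $\nu_v(w)=\nu(s[v]=w)$, and call $w$ \emph{heavy at $v$} if $\nu_v(w)>1/(M\sqrt\lambda)$. Set
\[
F=\nu\big(s[v]\text{ is not heavy at }v\text{ for any }v\in B,\ \ \G(s)|_B\in T\big).
\]

Fix $B$, $T$ and the list, and draw $\G$ uniformly. For $v\ne v'$ we have $\nu(s[v]=s[v'])\le(1-q)^n$. Indeed, reveal the spins in increasing order of their coordinate along $v'-v$. Each of the $n$ spins in $v'+\R$ must then match a spin revealed earlier. When the patterns $s[v]$, $v\in B$, are distinct, their images under $\G$ are independent and uniform. Hence $\Ex_\G F\le|T|/M+n^2/\lambda$.

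Changing the entry $\G(w)$ changes $F$ by at most $c_w$, the sum of $\nu_v(w)$ over those $v\in B$ at which $w$ is not heavy. We have $c_w\le n/(M\sqrt\lambda)$ and $\sum_wc_w\le n$, so $\sum_wc_w^2\le n^2/(M\sqrt\lambda)$. The bounded differences inequality \cite{mcd}, $\Prob(F>\Ex F+x)\le\exp(-2x^2/\sum_wc_w^2)$, shows that
\begin{equation}\label{eq:list}
F\le|T|/M+n^2/\lambda+\lambda^{-1/8}
\end{equation}
fails with probability at most $\exp(-2M\lambda^{1/4}/n^2)$. Since $|B+\R|\le n^2$, each of the at most $2^n$ sets $B$ admits at most $2^{M(n^2+2)}$ choices of $T$ and list. As $\lambda$ is exponential in $n$, a fraction $1-o(1)$ of rules satisfy \eqref{eq:list} for all choices. Fix such a rule.

Now take any source satisfying the hypothesis, and put $\mu_v(w)=\Prob(E,\ s[v]=w)$. Form a random list from $M$ independent samples of $(u,E)$, leaving a blank when $E$ fails. The mean of $\nu$ is the law of $s$ restricted to $E$. Given $u$, each pattern has probability at most $1/\lambda$, so
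\[
\Ex\,\nu_v(w)^2\le\mu_v(w)^2+\frac{\mu_v(w)}{M\lambda}.
\]
The set $A_v=\{w:\mu_v(w)>1/(M\lambda)\}$ has at most $M\lambda=2^{|B|+\delta n}$ elements, and so has $\mu_v$-mass at most $\beta$. Therefore
\[
\Ex\sum_{w\text{ heavy at }v}\nu_v(w)\le\beta+M\sqrt\lambda\sum_{w\notin A_v}\Ex\,\nu_v(w)^2\le\beta+2\lambda^{-1/2}.
\]
The left side of \eqref{eq:extract} is thus at most $\Ex F+n(\beta+2\lambda^{-1/2})$, where the mean is over lists. Now apply \eqref{eq:list}.
\end{proof}

To reach doubly exponentially small probabilities we use Talagrand's convex distance inequality \cite{talagrand}, in the following form. Suppose a subset of $\{\pm1\}^\Sigma$ has density at least $1/2$, and let $x>0$. Then for all but a fraction $2e^{-x/4}$ of points $\A$, there is a random element $\G$ of the subset, with law depending on $\A$, such that
\begin{equation}\label{eq:tal}
\sum_{w\in\Sigma}\Prob\big(\G(w)\ne\A(w)\big)^2\le x.
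\end{equation}

\begin{lemma}[exceptional set]\label{lem:W}
Let $0<\alpha<1$. For all but a fraction $\exp(-N^\alpha)$ of rules $\A$, there is a set $W\subset\Sigma$ with $|W|\le8N^{\alpha+2\delta}$ such that, for all sources, $B$, $\beta$ and $T$ as in Lemma~\ref{lem:extract},
\[
\Prob\big(E,\ s[v]\notin W\text{ for all }v\in B,\ \A(s)|_B\in T\big)\le2^{-|B|}|T|+n\beta+3\lambda^{-1/8}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:tal} to the set of extractors with $x=8N^\alpha$. Let $W$ consist of the $w$ with $\Prob(\G(w)\ne\A(w))>1/\lambda$, so that $|W|\le x\lambda^2$. Draw $\G$ independently of the source. If $s[v]\notin W$ for all $v\in B$, then $\G(s)$ and $\A(s)$ agree on $B$ except with probability $n/\lambda$. Now average \eqref{eq:extract} over $\G$.
\end{proof}

\section{Invasion by chaos}\label{app:invade}

We prove Theorem~\ref{thm:chaos}. Choose $0<q<p/2$ so that $h=H(q)\ge H(p/2)-\eps/2$. Then choose $\delta$ and $\rho>0$ with
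\[
\delta=\tfrac1{10}\min\{h\eps,-\log_2(1-q)\},\qquad(p-\rho)(1-\rho)\ge2q,\qquad1+\rho\le2^{\delta/4}.
\]
Fix a rule $\A$ and a set $W$ as in Lemma~\ref{lem:W}, with $\alpha=\gamma-\eps$. A \emph{hit} at $(v,t)$ is the event $s^t[v]\in W$. Put
\[
k(b)=b+h(n-b)-\delta n,\qquad b_*=\lfloor(d-\delta)n\rfloor.
\]
The function $k$ is increasing, and our choices give
\begin{equation}\label{eq:k}
k(b)\ge b+2\delta n\quad\text{for }b\le(1-\eps)n,\qquad\quad
k(b_*)\ge(\gamma-\eps/2-2\delta)n-1\ge\log_2|W|.
\end{equation}

Every noise allowed in the theorem has $p'(1-|\eta|)\ge2q$. It can therefore be applied in two independent stages, a device also used in Ref.~\cite{mt}. The first stage keeps a spin, replaces it by a uniform spin, or replaces it by the sign of $\eta$, with probabilities proportional to $1-p'$, $p'(1-|\eta|)-2q$ and $p'|\eta|$. The second stage flips it with probability $q$. Thus $s^t$, together with any event determined before the noise at time $t$, is a source.

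We write $\negl$ for a quantity bounded by $N^{-c}$ for large $r$, where $c>0$ and the threshold on $r$ depend only on $K,p,\eps$. The next lemma is only ever iterated a bounded number of times, so this uniformity is preserved.

\begin{definition}[flatness]
Let $E$ be an event determined before the noise at time $t$, let $D\subset\Z^2$, and let $b\ge0$ be an integer. The triple $(E,D,b)$ is \emph{flat at time $t$} if
\[
\Prob(E,\ y^t|_B\in T)\le2^{-|B|}|T|+\negl
\]
for all $B\subset D$ contained in a window with $|B|\le b$, and all $T\subset\{\pm1\}^B$.
\end{definition}

Every triple with $b=0$ is flat, and flatness is preserved when $b$ is decreased.

\begin{lemma}[one step]\label{lem:step}
Let $(E,D,b)$ be flat at time $t$, with $b\le(1-\eps)n$. Let $D'$ be a set of $O(n)$ sites whose windows each contain at least $b$ sites of $D$. Let $E'$ be the event that $E$ holds and that $D'$ has no hit at time $t$. Then:
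\begin{enumerate}
\item[(i)] $(E',D',b+\lfloor\delta n\rfloor)$ is flat at time $t+1$;
\item[(ii)] if $b\ge b_*$, then $\Prob(E\setminus E')=\negl$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that for the source $(s^t,E)$, the window at each $v\in D'$ is $(k(b),\negl)$-spread. Given the claim, (i) follows from Lemma~\ref{lem:W} and the first part of \eqref{eq:k}. Part (ii) follows from the second part of \eqref{eq:k} and a union bound over $D'$.

Choose a set $B_v\subset(v+\R)\cap D$ of $b$ sites, and let $A\subset\Sigma$ have at most $2^{k(b)}$ elements. Let $T$ be the set of patterns on $B_v$ that have more than $2^{h(n-b)-\delta n/2}$ extensions in $A$. Then $|T|\le2^{b-\delta n/2}$.

By integrating over level sets, flatness extends from indicator functions to all $[0,1]$-valued functions of $y^t|_{B_v}$. The noise sends uniform spins to independent spins of mean $p'\eta$. Hence
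\[
\Prob(E,\ s^t|_{B_v}\in T)\le(1+\rho)^n2^{-b}|T|+\negl\le2^{-\delta n/4}+\negl.
\]

Now condition on the past, on the first stage of the noise at time $t$, and on the flips in $B_v$. Suppose that $s^t|_{B_v}\notin T$. The flips at the other $n-b$ sites of the window are still independent. By Hoeffding's inequality, outside an event of probability $\negl$ their outcome is one of probability at most $2^{-h(n-b)+\delta n/4}$. At most $2^{h(n-b)-\delta n/2}$ outcomes put $s^t[v]$ in $A$. The conditional probability of $s^t[v]\in A$ is therefore at most $2^{-\delta n/4}+\negl$, which proves the claim.
\end{proof}

The errors in Lemma~\ref{lem:step} grow under iteration, so we restart the argument at regular intervals. Take $a$ from Lemma~\ref{lem:grow}, and set $\tau=\lceil1/\delta\rceil$ and $\Theta=\tau+\lceil1/a\rceil$. For $x\in\Z$, let $D_x$ be the disc of radius $r/a$ about $(xr,0)$. The \emph{block} $(x,j)$ is \emph{clean} if $D_x$ has no hit at the times $j\Theta+1,\dots,j\Theta+\tau$. It is \emph{faulty} if it is clean but one of the blocks $(x\pm1,j+1)$ is not.

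\begin{lemma}[clean blocks spread]\label{lem:block}
Conditionally on any history up to time $j\Theta$, the block $(x,j)$ is faulty with probability $\negl$. Moreover, there is a pattern $\xi$ on $O(n)$ sites such that, from any initial state containing $\xi$, the block $(0,0)$ is clean with probability $1-\negl$.
\end{lemma}

\begin{proof}
By the Markov property we may take $j=0$. Let $\Omega$ be the sure event, and start from the flat triple $(\Omega,D_x,0)$ at time $1$. By Lemma~\ref{lem:grow}, we can apply Lemma~\ref{lem:step}(i) $\tau$ times with $D=D'=D_x$, capping $b$ at $b_*$. This shows that $(\{(x,0)\text{ is clean}\},D_x,b_*)$ is flat at time $\tau+1$.

Apply both parts of Lemma~\ref{lem:step} another $\Theta$ times with $b=b_*$, increasing the radius of the disc by $ar$ each time. Except with probability $\negl$, if $(x,0)$ is clean then the concentric disc of radius $r/a+iar$ has no hit at time $\tau+i$, for $1\le i\le\Theta$. At the times $\Theta+1,\dots,\Theta+\tau$ we have $ia\ge1$, so this disc contains $D_{x\pm1}$. This proves the first claim.

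For the second claim, let $y^0$ consist of independent uniform spins, and obtain $s^0$ from it by applying the noise. Then $(\Omega,D_0,b_*)$ is flat at time $0$. By $\tau+1$ applications of Lemma~\ref{lem:step}, the block $(0,0)$ is clean with probability $1-\negl$. This event depends on $s^0$ only within a disc of radius $O(r)$. Let $\xi$ be a pattern on that disc which maximizes its conditional probability.
\end{proof}

\begin{lemma}[hits become rare]\label{lem:rare}
There is a constant $C_0$ such that $\Prob(s^t[v]\in W)=\negl$ for every initial state, every site $v$ and every $t\ge N^{C_0}$.
\end{lemma}

\begin{proof}
By translation, take $v=0$. At any positive time, and given any past, the pattern $\xi$ appears with probability at least $q^{O(n)}=N^{-O(1)}$. So if $C_0$ is large, then except with probability $\negl$ it appears at a time of the form $t-1-2J\Theta$ with $J\ge1$. Restart the clock at the first such time. By the strong Markov property, it suffices to show that from a state containing $\xi$, the block $(0,2J)$ is clean with probability $1-\negl$, uniformly in $J$.

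Given the state at time $j\Theta$, whether $(x,j)$ is faulty depends only on the noise within distance $O(r)$ of $D_x$ during the next $2\Theta$ steps. Among any $l$ blocks we can select a fixed proportion whose values of $j$ have the same parity and whose values of $x$ agree modulo a large constant. Selected blocks with the same $j$ are conditionally independent given the past. Conditioning successively on $j$ and using Lemma~\ref{lem:block}, we find that any $l$ given blocks are all faulty with probability at most $\beta^l$, where $\beta=\negl$.

We finish with the standard contour argument of oriented percolation \cite{durrett}. Let the vertex $(i,i')$ of the grid $\{0,\dots,J\}^2$ stand for the block $(i-i',i+i')$. Let $U$ be the set of vertices reachable from $(0,0)$ by north and east steps, each leaving a non-faulty vertex. If $(0,0)$ is clean, so is all of $U$.

Suppose that $(J,J)\notin U$, and let $V$ be its connected component in the complement of $U$. Both $V$ and its complement are connected. The edges leaving $V$ are therefore crossed by a self-avoiding dual path, which enters the grid through the west or north side and leaves through the south or east side. Each step has a vertex of $U$ on its right and a vertex of $V$ on its left.

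Let the path have $l$ steps. The coordinate $i-i'$ is negative at its start and positive at its end, so at least $l/2$ steps go east or south. The vertex on the right of such a step is faulty, because its north or east neighbor is in $V$. Thus the path determines at least $l/4$ distinct faulty blocks. It starts at a point with $|i-i'|\le l$, so there are at most $2l\,3^l$ possible paths. Hence
\[
\Prob\big((J,J)\notin U\big)\le\sum_{l\ge1}2l\,3^l\beta^{l/4}=\negl.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let $B$ be a set of at most $(1-\eps)n$ sites in a window, and let $t\ge N^{C_0}+\tau$. Put $B_\tau=B$ and $B_{i-1}=B_i+\R$; each of these sets has $O(n)$ sites. Start from the flat triple $(\Omega,B_0,0)$ at time $t-\tau$, and apply Lemma~\ref{lem:step}(i) $\tau$ times, capping $b$ at $\lfloor(1-\eps)n\rfloor$.

We find that $(E,B,|B|)$ is flat at time $t$, where $E$ excludes hits at $O(n)$ space-time points. By Lemma~\ref{lem:rare}, $\Prob(E)=1-\negl$. So $\Prob(y^t|_B\in T)\le2^{-|B|}|T|+\negl$ for all $T$, which says that $y^t|_B$ is within $\negl$ of uniform. Applying the noise at time $t$ gives the theorem.
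\end{proof}

\section{Planted memories}\label{app:plant}

We use Toom's theorem in the following form.

\begin{theorem}[Toom \cite{toom}; see Theorems 1 and 2 of \cite{gacs}]\label{thm:toom}
Let $Z_1,\dots,Z_k\subset\Z^2$ be nonempty finite sets whose convex hulls have no common point. Let $\omega^t_x\in\{0,1\}$ be a random history with $\omega^0\equiv0$. Suppose there is a random set of space-time \emph{faults} such that:
\begin{enumerate}
\item[(i)] any $l$ given points are all faults with probability at most $\beta^l$;
\item[(ii)] $\omega^{t+1}_x=0$ whenever $(x,t+1)$ is not a fault and $\omega^t$ vanishes on $x+Z_i$ for some $i$.
\end{enumerate}
Then $\sup_{x,t}\Prob(\omega^t_x=1)$ is bounded by a function of $\beta$ and the $Z_i$ that tends to zero with $\beta$.
\end{theorem}

The references state this for the monotone rule whose zero sets are the $Z_i$. That rule, forced to equal $1$ at the faults, dominates $\omega$.

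\subsection{Construction}

Fix a nonempty finite set $P\subset(0,1)$, and write $\bar p=\max P$. Take $\delta>0$ small enough that
\[
I=\bigcup_{p\in P}[p/2-\delta,\,p/2+\delta]\subset(0,1/2).
\]
Take $\theta$ and $\mathcal S^\pm$ from Lemma~\ref{lem:erode}, and let $\ell=\lfloor\theta r/14\rfloor$. Partition $\Z^2$ into \emph{tiles} $Q_z=14\ell z+\{0,\dots,14\ell-1\}^2$. For each $S\in\mathcal S^\pm$, the tiles $Q_z$ with $z\in S$ lie in $\R$ and cover at least $(1-d-2\delta)n$ sites.

A \emph{segment} is a set of $\ell$ consecutive sites in a row. It is \emph{$\pm$-typical} if the fraction of its spins equal to $\mp1$ lies in $I$. A pattern \emph{passes the $\pm$-test} $S\in\mathcal S^\pm$ if every segment inside each tile $Q_z$, $z\in S$, is $\pm$-typical.

\begin{definition}[planted rules]
A rule is \emph{planted} if it outputs $\pm1$ on every pattern that passes a $\pm$-test.
\end{definition}

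No segment is typical for both signs, so these requirements are consistent by Lemma~\ref{lem:erode}(iii). A pattern passing a test has minority density at most $\bar p/2+\delta$ on the tested tiles. The number of prescribed entries is therefore at most
\begin{equation}\label{eq:cost}
6N^{1-(1-d-2\delta)(1-H(\bar p/2+\delta))}.
\end{equation}
This exponent tends to $\gamma(\bar p)$ as $\delta\to0$.

\begin{lemma}[stability]\label{lem:stable}
Every planted rule is a $p$-memory for every $p\in P$.
\end{lemma}

\begin{proof}
Let $(p',\eta)$ be within $1/n$ of $(p,0)$. Take $y^0\equiv-1$, and apply the noise to obtain $s^0$. Put $\omega^t_x=0$ if $y^t\equiv-1$ on $Q_x$, and $\omega^t_x=1$ otherwise.

Call $(x,t+1)$ a fault if, in some segment of $Q_x+\R$, the fraction of sites at which the noise writes $+1$ at time $t$ lies outside $I$. The noise writes $+1$ with probability $p/2+O(1/n)$, so a fault has probability at most $O(n)e^{-\Omega(\ell)}$. Faults depend on disjoint noise variables unless they occur at the same time and within a bounded number of tiles of each other. Hence condition (i) of Theorem~\ref{thm:toom} holds with $\beta=o(1)$.

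For $v\in Q_x$, the set $v+Q_z$ is covered by the tiles $Q_{x+z+e}$ with $e\in\{0,1\}^2$. Suppose that $\omega^t$ vanishes on $x+S+\{0,1\}^2$ for some $S\in\mathcal S^-$, and that $(x,t+1)$ is not a fault. Then $s^t[v]$ passes the $-$-test $S$ for every $v\in Q_x$, so $\omega^{t+1}_x=0$. This is condition (ii), for sets that do not depend on $r$ and whose convex hulls have no common point.

Thus $\Prob(y^t_v=+1)=o(1)$ and $\Ex s^t_v=-(1-p)+o(1)$, uniformly in $v$ and $t$. The positive phase is treated in the same way using $\mathcal S^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $P=\{p\}$, and let $\delta$ be arbitrarily small. Lemma~\ref{lem:stable} and \eqref{eq:cost} give a partial table with at most $N^{\gamma+o(1)}$ entries whose completions are all $p$-memories. This proves the lower bound in (a) and the upper bounds in (b) and (c).

Conversely, take a rule satisfying the conclusion of Theorem~\ref{thm:chaos}, and use the noise $(p,1/n)$. From every initial state, $\Ex s^t_v\ge p/n-2N^{-c}>0$ at $t=\lceil N^C\rceil$. This time does not depend on $L$, so the rule is not a $p$-memory. The density of $p$-memories is therefore at most $\exp(-N^{\gamma-\eps})$ for every fixed $0<\eps<1/4$, which completes (a).

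The completions of a partial table with $k$ entries have density $2^{-k}$, so (b) follows from (a). Finally, the density of rules within $k$ mutations of a $p$-memory is at most $(N+1)^k\exp(-N^{\gamma-\eps})$. This tends to zero for $k\le N^{\gamma-2\eps}$, which completes (c).
\end{proof}

With $I=[0,p/2+\delta]$, the proof of Lemma~\ref{lem:stable} applies to all noise strengths from $0$ to $p$ at once. So Theorem~\ref{thm:count} is unchanged if memory is also required at all weaker noise.

\subsection{Re-entrance}

\begin{proof}[Proof of Theorem~\ref{thm:reentrant}]
The upper bound is Theorem~\ref{thm:count}(a). For the lower bound, take $\delta\le\kappa/4$ in the construction. Let $\G$ be an extractor in the sense of Lemma~\ref{lem:extract}, with parameters $q=\kappa/3$ and $\lambda=(1-q)^{-n/3}$. Let $\A$ be the planted rule that agrees with $\G$ on all unprescribed entries. A fraction $1-o(1)$ of planted rules arise in this way. By Lemma~\ref{lem:stable} and \eqref{eq:cost}, it suffices to show that $\A$ has no memory at $(p,1/n)$ when $p\in[\kappa,1)$ is at distance at least $\kappa$ from $P$.

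Fix any initial state. For $t\ge1$, each window of $s^t$ takes any given value with probability at most $\lambda^{-3}$. Since $2^\ell\le\lambda$, any set of at most $2^\ell\lambda$ patterns has probability at most $1/\lambda$. By Lemma~\ref{lem:extract}, $\G(s^t)$ is within $e^{-\Omega(n)}$ of uniform on every segment.

Next we claim that every translate of a tile contains a segment on which $y^2$ equals one of three words: all $+1$, all $-1$, or the restriction of $\G(s^1)$. Consider $13\ell$ consecutive sites in one of its rows. The pattern $s^1[v]$ fails a test $S$ exactly when $v+Q_z$ contains, for some $z\in S$, a segment that is not typical for the relevant sign. For a given segment and a given $z$, these $v$ form a rectangle of width $13\ell+1$. Such a rectangle meets our $13\ell$ sites in an initial or a final stretch, so the sites passing a given test form an interval. The at most six tests cut the $13\ell$ sites into at most $13$ intervals on which all outcomes are constant. One of these has at least $\ell$ sites, which proves the claim.

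Now fix a segment, and apply the noise at time $2$ to each of the three words. For a constant word, the fractions of the two spin values concentrate at $p/2$ and $1-p/2$. For the third word, both concentrate at $1/2$. All these numbers are bounded away from $I$. So the probability that any of the three results is typical, for either sign, is $e^{-\Omega(\ell)}$.

Take a union bound over the at most $n$ segments in the window of a site $v$. Except with probability $ne^{-\Omega(\ell)}$, every tested tile of $s^2[v]$ contains a segment that is typical for neither sign. In that case $s^2[v]$ passes no test, and $y^3_v=\G(s^2[v])$. The latter spin has mean $e^{-\Omega(n)}$ in absolute value. As $\ell$ is of order $\sqrt n$,
\[
\Ex s^3_v\ge p/n-O\big(ne^{-\Omega(\sqrt n)}\big)>0,
\]
uniformly in $p$, $v$ and the initial state. A negative magnetization is therefore lost within three steps.
\end{proof}

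\end{document}
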